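# On the Size of the Stein Effect Under Density Power Divergence Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage is known to improve on equivariant predictive densities of a $d$-variate normal vector under density power divergence (DPD) loss when $d\ge3$. We determine how large the improvement can be. Let $n$ be the sample size and $\alpha>0$ the index of the loss. For all $d\ge3$ and $n\ge1$, the largest fraction of the minimax risk that a minimax predictive density can save at any parameter value is $e^{-d\mathcal E_\alpha(n)}$, up to factors depending only on $\alpha$. The exponent is the value of an explicit variational problem, and $\mathcal E_\alpha(n)\sim\alpha^3/(4(1+\alpha)n^2)$. When $n=o(\sqrt d)$ we also find the exact leading constant. The Stein effect therefore vanishes if $n\ll\sqrt d$, and it removes almost all the risk at the target if $n\gg\sqrt d$. There is no such transition under quadratic or Kullback–Leibler loss. We also locate the sharp threshold, of order $\sqrt d$, at which Stein's harmonic prior becomes minimax, and we give one prior whose predictive density is admissible and minimax for all $\alpha\in(0,1]$ and all $n$. All results include integrated squared error loss.

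**Key words:** Stein phenomenon; density power divergence; predictive density estimation; minimaxity; admissibility; harmonic prior; phase transition.

**AMS 2010 Mathematics Subject Classification:** Primary 62C20; secondary 62C10, 62C15, 62F15.

**Résumé.** Nous déterminons, à un facteur constant près, la plus grande réduction de risque qu'une densité prédictive minimax peut réaliser sous la perte DPD dans le modèle gaussien. L'effet de Stein disparaît si $n\ll\sqrt d$ et devient total au point cible si $n\gg\sqrt d$. Nous obtenons aussi le seuil de minimaxité de la loi a priori harmonique.

## 1. Introduction

Consider independent random vectors
$$X\sim N_d(\theta,v_xI_d),\qquad Y\sim N_d(\theta,v_yI_d),\tag{1}$$
with unknown $\theta$ and known variances. Put $n=v_y/v_x$. This is the sample size when $X$ is an average of observations distributed like $Y$, but any real $n>0$ is allowed.

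The density $q_\theta$ of $Y$ is estimated by a predictive density $\hat q(y|X)$. The loss is the DPD of Basu *et al.* (1998),
$$D_\alpha(q,\hat q)=\int\Big(\hat q^{1+\alpha}-\frac{1+\alpha}{\alpha}\,\hat q^{\alpha}q+\frac1\alpha\, q^{1+\alpha}\Big)dy,\qquad\alpha>0,\tag{2}$$
and $R(\theta,\hat q)$ is its expectation. The case $\alpha=1$ is integrated squared error, and the limit $\alpha\to0$ is Kullback–Leibler (KL) loss. The benchmark is the flat-prior predictive density
$$\hat q_U(\cdot|x)=N_d(x,(v_x+v_y)I_d).$$
It is best equivariant and minimax, with constant risk $R_U$.

Under KL loss, Komaki (2001) showed that the harmonic prior $|\theta|^{2-d}$ improves on $\hat q_U$ for $d\ge3$. George *et al.* (2006) extended this to superharmonic priors, and Brown *et al.* (2008) studied admissibility. Maruyama and Ohnishi (2016) gave a sufficient condition for the harmonic prior under Csiszár's $\alpha$-divergences, a different family of losses. Under (2), the Stein effect was established by Kubokawa *et al.* (2015) for $\alpha=1$ and by Ommane and Ouassou (2019) for $0<\alpha<1$. Both papers recentre a normal density at a shrinkage estimator. They prove that the risk decreases, but do not determine how far it can decrease.

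We measure the inefficiency of the benchmark by
$$\mathcal S_\alpha(d,n)=\sup\Big\{1-\frac{R(\theta,\hat q)}{R_U}:\ \theta\in\mathbb R^d,\ \hat q\text{ a minimax predictive density}\Big\}.\tag{3}$$
Under quadratic loss and under KL loss, the analogous quantity is at least $1-2/d$ for every $n$. The James–Stein estimator and Komaki's density achieve this saving at the origin.

The answer under DPD loss is very different. Let $C_\alpha=(1+\alpha)^{1+\alpha}\alpha^{-\alpha}$, and let $\mathcal E_\alpha(n)>0$ be defined by (8) below. Our main result, Theorems 1 and 2, is that
$$c_\alpha\,e^{-d\mathcal E_\alpha(n)}\le\mathcal S_\alpha(d,n)\le C_\alpha\,e^{-d\mathcal E_\alpha(n)}\qquad(d\ge3,\ n\ge1),$$
and that the upper bound is asymptotically exact when $n=o(\sqrt d)$. For a fixed sample size, the Stein effect is thus exponentially small in the dimension, whatever procedure is used. As $d\to\infty$, it tends to $0$ if and only if $n/\sqrt d\to0$, and to $1$ if and only if $n/\sqrt d\to\infty$ (Corollary 1).

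The same scale governs the harmonic prior. Its predictive density becomes minimax at $n\sim\kappa_\alpha\sqrt d$ for an explicit $\kappa_\alpha$ (Theorem 3), so Komaki's theorem fails for every $\alpha>0$. A smoothed harmonic prior is admissible and minimax for all $n$ and all $\alpha\in(0,1]$ at once (Theorem 4). We know of no earlier admissible minimax predictive density under (2) for $d\ge3$, even when $\alpha=1$.

The problem of doing well at a point under a bound on the maximum risk goes back to Hodges and Lehmann (1952) and Bickel (1983). One step of our upper bound is a change of measure in the spirit of Brown and Low (1996) and Duchi and Ruan (2018). The new ingredient is to iterate this step along an infinite sequence of normal priors. The Euler equation of the best sequence gives an exact identity between risk functions, and this identity yields the matching procedure.

**Remark 1.** Ommane and Ouassou (2019) display the loss (2), but their benchmark has variance $v_y+\alpha v_x$. It is derived with the roles of $q$ and $\hat q$ interchanged in the cross term, and it agrees with $\hat q_U$ at $\alpha=1$. We work with (2) as displayed. Section 6 extends the upper bound to the reversed loss.

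## 2. Preliminary results

Throughout,
$$s=\frac1{1+\alpha},\qquad k=\frac\alpha{1+\alpha},\qquad K=\Big(1+\frac1n\Big)^{\alpha d/2},\qquad d'=d-2.$$
Note that $\sum_{j\ge1}k^j=\alpha$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $\alpha$. We write $\phi_v$ for the $N_d(0,vI_d)$ density and $Z,Z'$ for independent standard normal vectors. We often use
$$E\,e^{-a|z+\sqrt vZ|^2/2}=(1+av)^{-d/2}\exp\Big(-\frac{a|z|^2}{2(1+av)}\Big),\qquad av>-1.\tag{4}$$

A change of scale multiplies the loss by a constant, so we take $v_x=n+1$ and $v_y=n(n+1)$. As in George *et al.* (2006), let $W=(nX+Y)/(n+1)$. Then $W\sim N_d(\theta,nI_d)$, and $X-W\sim N_d(0,I_d)$ is independent of $W$.

A *predictor* is any measurable function $\hat q(y|x)\ge0$, not necessarily of mass one. We identify it with the function $f$ defined by
$$\hat q(y|x)=\hat q_U(y|x)f(w,x),\qquad w=(nx+y)/(n+1).$$
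Set
$$P_f(w)=Ef^\alpha(w,w+\sqrt sZ),\qquad\|f\|_x^{1+\alpha}=Ef^{1+\alpha}(x+\sqrt sZ,x),\qquad Q_f(w)=E\|f\|_{w+Z'}^{1+\alpha},$$
$$A_f(\theta)=E_\theta P_f(W),\qquad B_f(\theta)=E_\theta Q_f(W),\qquad G_f=(1+\alpha)A_f-\alpha B_f.$$

**Lemma 1.** *We have $A_f\le K^sB_f^k$. The risk at $\theta$ is finite if and only if $B_f(\theta)<\infty$, and then*
$$1-\frac{R(\theta,\hat q)}{R_U}=\frac{G_f(\theta)-1}{K-1}\le\frac{G_f(\theta)}K.\tag{5}$$

*Proof.* We have $\hat q_U(y|x)=(n+1)^{-d}\phi_1(x-w)$ and $\phi_1^{1+\alpha}\propto\phi_s$. Hence $E\int\hat q^{1+\alpha}$, $E\int\hat q^\alpha q_\theta$ and $\int q_\theta^{1+\alpha}$ equal $B_f$, $A_f$ and $K$, each multiplied by $\int\hat q_U^{1+\alpha}dy$. Hölder's inequality gives the first claim. The integrand in (2) is at least $\frac12\hat q^{1+\alpha}-Cq^{1+\alpha}$, which gives the second. Finally, the risk is a constant multiple of $K-G_f\ge0$, and $G_f=1$ when $f\equiv1$. ∎

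The zero function has $G=0$. Also, $G_f$ is strictly concave as a function of $f^\alpha$.

### 2.1. Bayes predictive densities and normal priors

For a prior $\pi$, let $\hat q_\pi(y|x)=E[q_\theta(y)\mid x]$. The posterior risk of a predictor $\hat q$ exceeds that of $\hat q_\pi$ by $D_\alpha(\hat q_\pi,\hat q)$. So $\hat q_\pi$ is Bayes among all predictors, for every $\alpha$.

Let $b_0=1/(n+1)$. For $0<b\le b_0$, consider the prior $N_d(0,(1/b-1/b_0)I_d)$. Under it,
$$X\sim\phi_{1/b},\qquad W\sim\phi_{1/u},\qquad u=b/(1-b).$$
Write $\bar A_f(b)$, $\bar B_f(b)$, $\bar G_f(b)$ for the prior averages. The value $b=b_0$ gives the point mass at $0$. For $0<z\le1$ and $0<b'\le b\le b_0$, define
$$\rho(z)=-\alpha\log z-\log(1+\alpha-\alpha z)\ge0,\qquad\log H(b,b')=\frac{sd}2\Big[-\alpha\log(1-b)+\rho(b'/b)\Big].$$

**Lemma 2.** *We have $\bar B_f(b)=\int\|f\|_x^{1+\alpha}\phi_{1/b}(x)\,dx$ and*
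$$\bar A_f(b)\le(1-b)^{-kd/2}\int\|f\|_x^\alpha\,\phi_{1/b}(x)\,dx\le H(b,b')\,\bar B_f(b')^k.\tag{6}$$
*Both inequalities are equalities when $f\propto\exp(-u|w|^2/2+b'|x|^2/2)$.*

*Proof.* The formula for $\bar B_f$ is immediate. Next,
$$\bar A_f(b)=\iint f^\alpha(w,x)\,\phi_{1/u}(w)\,\phi_s(x-w)\,dw\,dx.$$
Apply Hölder's inequality first in $w$ and then in $x$, using
$$\Big(\int\phi_{1/u}^{1+\alpha}(w)\phi_s(x-w)\,dw\Big)^s=(1-b)^{-kd/2}\phi_{1/b}(x),\qquad\int\phi_{1/b}^{1+\alpha}\phi_{1/b'}^{-\alpha}=e^{d\rho(b'/b)/2}.$$
The stated $f$ is proportional to $\phi_{1/u}(w)$ for each $x$. By (4), it satisfies
$$\|f\|_x\propto e^{-(b-b')|x|^2/2}\propto\phi_{1/b}(x)/\phi_{1/b'}(x).\tag{7}$$
These are the two conditions for equality. ∎

### 2.2. The exponent

Define
$$\mathcal E_\alpha(n)=\frac s2\,\max_{z_0,z_1,\ldots\in(0,1]}\ \sum_{j\ge0}k^j\Big\{\alpha\log\Big(1+\frac{1-z_0\cdots z_{j-1}}n\Big)-\rho(z_j)\Big\}.\tag{8}$$
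To a sequence $(z_j)$ we attach
$$b_j=b_0z_0\cdots z_{j-1},\qquad u_j=\frac{b_j}{1-b_j},\qquad e_j=(1+\alpha)(b_j-b_{j+1}),\qquad t_j=\frac1{b_{j+1}+e_j}=\frac1{b_j+ke_j}.$$
The argument of the logarithm in (8) is $(1-b_j)/(1-b_0)$.

**Lemma 3.** *The maximum in (8) is attained, and $\mathcal E_\alpha$ is positive and nonincreasing. A maximizer satisfies*
$$e_jt_j=\sum_{i\ge1}k^iu_{j+i},\qquad t_{j+1}-t_j=\frac k{1-b_{j+1}}.\tag{9}$$
*For $n\ge1$ we have $t_j\asymp1/b_j\asymp n+j$, $e_j\asymp(n+j)^{-2}$, and*
$$\mathcal E_\alpha(n)=\frac{\alpha^3}{4(1+\alpha)n^2}+O(n^{-3}).\tag{10}$$

*Proof.* See Appendix.

From now on we fix a maximizer, and we put
$$H_j=H(b_j,b_{j+1}),\qquad a_j=\prod_{i\ge0}H_{j+i}^{\,k^i}.$$
Then $a_j=H_ja_{j+1}^k$. Since every $H_j\ge1$, the definitions give
$$a_0=Ke^{-d\mathcal E_\alpha(n)}\ge H_0\ge K^s.\tag{11}$$

## 3. Minimaxity results

Suppose that $G_f\ge0$ everywhere. Then $B_f\le A_f/k$, and Lemma 1 gives $A_f\le Kk^{-\alpha}$. By (6) with $b'=b$,
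$$\bar G_f(b)\le\max_{B\ge0}\big\{(1+\alpha)H(b,b)B^k-\alpha B\big\}=(1-b)^{-\alpha d/2}.$$
Letting $b\to0$ shows that $\inf_\theta G_f\le1$. Thus $\hat q_U$ is minimax, and *a predictor is minimax if and only if $G_f\ge1$ everywhere.*

The next theorem needs only the weaker condition that the predictor is never worse than the zero function.

**Theorem 1.** *Let $\alpha>0$, $d\ge1$ and $n>0$. If $G_f\ge0$ everywhere, then*
$$\sup_\theta G_f(\theta)\le C_\alpha Ke^{-d\mathcal E_\alpha(n)}.$$
*In particular, $\mathcal S_\alpha(d,n)\le C_\alpha e^{-d\mathcal E_\alpha(n)}$.*

*Proof.* By translation, it suffices to bound $G_f(0)$. From (6) and $B_f\le A_f/k$,
$$\bar A_f(b_j)\le H_j\big(\bar A_f(b_{j+1})/k\big)^k.$$
Iterating $J$ times gives
$$A_f(0)=\bar A_f(b_0)\le k^{-(k+\cdots+k^J)}\,\bar A_f(b_J)^{k^J}\prod_{j<J}H_j^{k^j}.$$
Since $A_f$ is bounded, letting $J\to\infty$ yields $A_f(0)\le k^{-\alpha}a_0$. Hence $G_f(0)\le(1+\alpha)k^{-\alpha}a_0=C_\alpha a_0$. Now use (11) and (5). ∎

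**Example 1.** Take integrated squared error and equal variances, so that $\alpha=n=1$. The choice $z_j=(j+2)/(j+3)$ in (8) gives $\mathcal E_1(1)>0.05$. Thus $\mathcal S_1(d,1)\le4e^{-d/20}$. In dimension $100$, no minimax predictive density saves as much as $3\%$ of the risk at any point. Under KL loss, Komaki's density saves $98\%$ at the origin.

## 4. Admissibility of the benchmark and of harmonic Bayes predictors

For $d\ge3$, let $\pi_0(\theta)=|\theta|^{2-d}$, and let $\pi_\tau=\pi_0*\phi_\tau$ for $\tau>0$.

**Proposition 1.** *For every $\alpha>0$ and $n>0$, $\hat q_U$ is admissible when $d\le2$, and $\hat q_{\pi_\tau}$ is admissible when $d\ge3$ and $\tau\ge0$.*

*Proof.* See Appendix. The argument combines the method of Blyth (1951) with a Hellinger bound of the type used by Eaton (1992).

Hence $\mathcal S_\alpha(d,n)=0$ for $d\le2$. The two-dimensional case was postponed in Remark 4 of Ommane and Ouassou (2019).

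## 5. The Stein effect when the dimension is at least three

### 5.1. Predictive densities that attain the bound

**Theorem 2.** *Let $\alpha>0$.*

1. *There is $c_\alpha>0$ such that $\mathcal S_\alpha(d,n)\ge c_\alpha e^{-d\mathcal E_\alpha(n)}$ for all $d\ge3$ and $n\ge1$.*
2. *If $d\to\infty$ and $1\le n=o(\sqrt d)$, then $\mathcal S_\alpha(d,n)=(1+o(1))\,C_\alpha e^{-d\mathcal E_\alpha(n)}$.*

For instance, (10) gives $\mathcal S_1(d,n)\sim4\exp(-d/(8n^2))$ when $d^{1/3}\ll n\ll d^{1/2}$.

The building blocks are the extremal functions of Lemma 2,
$$f_j(w,x)\propto\exp\big(-u_j|w|^2/2+b_{j+1}|x|^2/2\big),$$
normalized by $\bar B_{f_j}(b_{j+1})=a_{j+1}$. Write $A_j=A_{f_j}$ and $B_j=B_{f_j}$. The key fact is that the cost term of each block equals the gain term of the next block, at every $\theta$.

**Lemma 4.** *We have $A_0(0)=a_0$ and $Q_{f_j}=P_{f_{j+1}}$. Consequently $B_j(\theta)=A_{j+1}(\theta)$ for all $\theta$. If $n\ge1$, then*
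$$B_j(\theta)\le\exp\Big(\frac{Cd}{n+j}-\frac{c|\theta|^2}{(n+j)^2}\Big).\tag{12}$$

*Proof.* Equality in (6) gives $\bar A_{f_j}(b_j)=H_ja_{j+1}^k=a_j$. In particular $A_0(0)=a_0$.

Write $b=b_{j+1}$, $b'=b_{j+2}$ and $u=u_{j+1}$. By (4) and (7), we have $Q_{f_j}(w)\propto e^{-\mu|w|^2/2}$ and $P_{f_{j+1}}(w)\propto e^{-\mu'|w|^2/2}$, where
$$\mu=\frac{e_j}{1+e_j},\qquad\mu'=\alpha u-\frac{\alpha b'}{1-kb'}.$$
Using $1+e_j=1-b+1/t_j$ and $1-kb'=1-b+s/t_{j+1}$, we find
$$\begin{aligned}\frac1{u+\mu}&=(1-b)(1+e_j)\,t_j=(1-b)^2t_j+(1-b),\\ \frac1{u+\mu'}&=(1-b)(1-kb')\,t_{j+1}=(1-b)^2t_{j+1}+s(1-b).\end{aligned}\tag{13}$$
These are equal by the second equation in (9). So $Q_{f_j}$ and $P_{f_{j+1}}$ are proportional. Both have integral $a_{j+1}$ against $\phi_{1/u}$, so they coincide.

By (7) and the normalization,
$$B_j(\theta)=a_{j+1}(1+e_j/b_{j+1})^{d/2}\,E_\theta e^{-e_j|X|^2/2}.$$
Since $\rho(z_j)\le-\alpha\log z_j\le ke_j/b_{j+1}$, Lemma 3 gives $\log H_j\le Cd/(n+j)$. Hence $\log a_{j+1}\le Cd/(n+j)$. Now (12) follows from (4) and Lemma 3. ∎

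Put
$$\varepsilon_j=2^{-(j+2+\alpha)},\qquad f^*=\sup_j\varepsilon_jf_j,\qquad\beta(\theta)=\sum_{j\ge0}\varepsilon_j^{1+\alpha}B_j(\theta).$$
For $n\ge1$ the series converges by (12). We have
$$(f^*)^{1+\alpha}\le\sum_j\varepsilon_j^{1+\alpha}f_j^{1+\alpha},\qquad(f^*)^\alpha\ge\sum_j2^{-j-1}\varepsilon_j^\alpha f_j^\alpha.$$
The weights satisfy $2^{-j-2}\varepsilon_{j+1}^\alpha=\varepsilon_j^{1+\alpha}$. So Lemma 4 gives $A_{f^*}\ge\frac12\varepsilon_0^\alpha A_0+\beta$, and therefore
$$B_{f^*}\le\beta,\qquad G_{f^*}\ge\tfrac12\varepsilon_0^\alpha A_0+\beta.\tag{14}$$

It remains to turn $f^*$ into a minimax predictor of mass one. For this we use a James–Stein recentring, treated as in Kubokawa *et al.* (2015). Let
$$g(x)=\frac{sd'x}{|x|^2},\qquad f_{JS}(w,x)=\exp\{g(x)\cdot(x-w)-|g(x)|^2/2\}.$$
This is a translate of $\hat q_U(\cdot|x)$, so $B_{f_{JS}}=1$. The inequality $e^t\ge1+t$ and Stein's identity give
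$$A_{f_{JS}}\ge1+\tfrac12\alpha s^2d'^2\,E_\theta|W+\sqrt sZ|^{-2}.$$
For $d\ge3$ and $n\ge1$, Jensen's inequality then yields
$$G_{f_{JS}}(\theta)\ge1+\sigma(\theta),\qquad\sigma(\theta)=\frac{c_1d^2}{|\theta|^2+dn},\qquad c_1=\frac k{36}.\tag{15}$$

**Lemma 5.** *For each $\delta>0$ there is $\Lambda=\Lambda(\alpha,\delta)$ with the following property. Suppose that $d\ge3$, $n\ge1$ and $d\ge\Lambda n$, and that $B_f\le\beta/\delta$ and $G_f\ge\delta\beta$ everywhere. Then some minimax predictive density has $G(0)\ge G_f(0)-1-\alpha$.*

*Proof.* Let $\hat f=\max(f,f_{JS})$. Since $A_{\hat f}\ge\max(A_f,A_{f_{JS}})$ and $B_{\hat f}\le B_f+1$,
$$G_{\hat f}\ge\max\{G_f-\alpha,\ 1+\sigma-\alpha\beta/\delta\}.$$
We first show that $G_{\hat f}\ge1+\min(1,\sigma/2)$. This is clear where $\beta\ge(2+\alpha)/\delta$.

Elsewhere, $\alpha\beta/\delta\le L:=\alpha(2+\alpha)/\delta^2$. Write $|\theta|^2=rd^2$, put $r_*=c_1/(4L)$, and take $\Lambda\ge1/r_*$. If $r\le r_*$, then $\sigma\ge2L$, which suffices.

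If $r>r_*$, then $\sigma\ge c_1/(2r)$. With $v=d/(n+j)\ge\Lambda/(1+j)$, inequality (12) gives
$$B_j\le e^{Cv-crv^2}\le e^{C^2/(2cr_*)}e^{-crv^2/2}\le e^{C^2/(2cr_*)}\,\frac{2(1+j)^2}{c\,r\Lambda^2}.$$
Summing over $j$, we get $\alpha\beta/\delta\le\sigma/2$ when $\Lambda$ is large.

Next we correct the mass. Let $h$ be the function of $y$ corresponding to $\hat f$ at a given $x$. It belongs to $L^{1+\alpha}$ for almost every $x$.

If $\int h>1$, choose $\ell>0$ so that $\tilde h=(h^\alpha-\ell)_+^{1/\alpha}$ has mass one. The loss is convex in $h^\alpha$, so for every density $q$,
$$D_\alpha(q,h)-D_\alpha(q,\tilde h)\ge k^{-1}\int(\tilde h-q)\min(h^\alpha,\ell)\ge0.$$

If $\int h<1$, add $(1-\int h)\phi_{v(x)}$ to $h$. This does not decrease $A$. By Minkowski's inequality, $v(x)$ can be taken so large that $B$ increases by at most $\eta E_\theta e^{-|X|^2}$, for any prescribed $\eta>0$. For small $\eta$, this lowers $G$ by at most $\min(1,\sigma(\theta)/2)$ at every $\theta$. The resulting predictive density has the required properties. ∎

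*Proof of Theorem 2, part 1.* Suppose that $d\ge\Lambda n$ with $\Lambda$ large. By (14), Lemma 5 with $\delta=1$, and (5),
$$\mathcal S_\alpha(d,n)\ge\big(\tfrac12\varepsilon_0^\alpha a_0-2-\alpha\big)/K.$$
By (11), $a_0\ge K^s\ge e^{k\Lambda/4}$. So for large $\Lambda$ the right side is at least $ca_0/K=ce^{-d\mathcal E_\alpha(n)}$.

If $d<\Lambda n$, then (15) gives
$$\mathcal S_\alpha(d,n)\ge\frac{c_1d/n}{e^{\alpha d/(2n)}-1}\ge c.\qquad∎$$

Part 2 is proved in the Appendix, by restricting the first blocks to disjoint shells.

### 5.2. Application to Stein's harmonic prior

Let
$$\kappa_\alpha=\frac{\alpha}{\sqrt{2(1+\alpha)\log(1+1/\alpha)}},\qquad\text{so that}\qquad\frac{\alpha k}{2\kappa_\alpha^2}=\log\frac1k.$$
For integrated squared error, $\kappa_1=(4\log2)^{-1/2}\approx0.60$.

**Theorem 3.** *Fix $\alpha>0$ and $0<\eta<1$. For all sufficiently large $d$:*

1. *if $n\ge(1+\eta)\kappa_\alpha\sqrt d$, then $\hat q_{\pi_0}$ has smaller risk than $\hat q_U$ at every $\theta$;*
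2. *if $n\le(1-\eta)\kappa_\alpha\sqrt d$, then $\hat q_{\pi_0}$ is not minimax.*

**Theorem 4.** *For every $\bar\alpha>0$ there is $\Lambda$ such that the following holds for all $d\ge3$. If $\tau\ge\Lambda\sqrt d\,v_x$, then $\hat q_{\pi_\tau}$ is admissible and has smaller risk than $\hat q_U$ at every $\theta$, for all $v_y>0$ and all $\alpha\in(0,\bar\alpha]$.*

Both theorems rest on a pointwise comparison of $P_f$ and $Q_f$. Up to a constant factor independent of $v$, the function $\pi_0*\phi_v$ equals
$$m_v(z)=\int_0^{1/v}\zeta^{d'/2-1}e^{-\zeta|z|^2/2}\,d\zeta.$$
So in our normalization $\hat q_{\pi_\tau}$ corresponds to
$$f(w,x)=m_N(w)/m_{N+1}(x),\qquad N=n+\tau.\tag{16}$$
Let $F_v=-\log m_v$. Define functions $h_v$ and $V_v$ of $r=|z|^2$ by
$$\nabla F_v(z)=h_v(r)\,z,\qquad\Delta F_v(z)=V_v(r).$$

**Lemma 6.** *Let $(U_v,\lambda,\Gamma)$ be either $(V_v,6,1)$ or $(d'h_v,1,d/d')$. There are constants $C$ and $N_0$, uniform for $\alpha$ in bounded sets, such that for $d\ge3$, $N\ge N_0$ and all $w$, the function (16) satisfies*
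$$\log P_f(w)\ge I(w),\qquad\log Q_f(w)\le(1+\omega)I(w),\qquad0<I(w)\le\frac{\alpha d}{2N},$$
*where*
$$I(w)=e^{-C/\sqrt{dN}}\,\frac\alpha2\int_0^1U_{N+t}\big(|w|^2+(1+k)td\big)\,dt,\qquad1+\omega=\Gamma\exp\Big(\frac{\lambda k}N+\frac{2C}{\sqrt{dN}}+\frac C{N^2}\Big).$$

*Proof.* See Appendix.

*Proof of Theorem 4 and of Theorem 3, part 1.* By Lemma 6,
$$(1+\alpha)P_f-\alpha Q_f-1\ge e^I\varphi(I),\qquad\varphi(I)=1+\alpha-\alpha e^{\omega I}-e^{-I}.\tag{17}$$
The function $\varphi$ is concave and $\varphi(0)=0$. Hence $G_f>1$ everywhere as soon as $\varphi(I^*)>0$ for some $I^*\ge\alpha d/(2N)$.

Take the first choice in Lemma 6 and $I^*=\max(1,\alpha d/(2N))$. If $N\ge\Lambda\sqrt d$, then $\omega I^*\le C/\sqrt\Lambda$, uniformly in $\alpha\le\bar\alpha$. So $\varphi(I^*)>0$ for large $\Lambda$. In Theorem 4 we have $N\ge\Lambda\sqrt d\,(n+1)$. Together with Proposition 1, this proves that theorem.

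The same argument proves part 1 of Theorem 3 when $n\ge\Lambda\sqrt d$. In the remaining range, $N=n\asymp\sqrt d$. Take the second choice in Lemma 6 and $I^*=\alpha d/(2n)$. Then $I^*\to\infty$ and $\omega=k/n+O(d^{-3/4})$, so
$$\omega I^*=\frac{\alpha kd}{2n^2}+o(1)\le\frac{\log(1/k)}{(1+\eta)^2}+o(1).$$
Since $\alpha/k=1+\alpha$, we get $\varphi(I^*)>0$ for large $d$. ∎

Part 2 of Theorem 3 is proved in the Appendix. We can now describe the transition in both directions.

**Corollary 1.** *Fix $\alpha>0$, and let $d\to\infty$ with $n=n_d\ge1$. Then*
$$\mathcal S_\alpha(d,n)\to0\iff n/\sqrt d\to0,\qquad\qquad\mathcal S_\alpha(d,n)\to1\iff n/\sqrt d\to\infty.$$
*In the second case, the harmonic prior attains the limit at $\theta=0$.*

*Proof.* See Appendix.

**Remark 2.** When $n/\sqrt d\to\kappa\in(0,\infty)$, our results give $\mathcal S_\alpha\asymp\exp\{-\alpha^3/(4(1+\alpha)\kappa^2)\}$ and show that $\mathcal S_\alpha$ stays away from $1$. We have not identified an exact limit in this window.

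## 6. Findings for an unknown covariance matrix and for S-divergences

Theorem 1 extends beyond model (1) and loss (2). Let $X\sim N_d(\theta,\Sigma/n)$ and $Y\sim N_d(\theta,\Sigma)$. Let $T$ be a further statistic, independent of $X$, whose law does not depend on $\theta$. The sample covariance matrix is an example.

For $p_1,p_2>0$ with $p_1+p_2=1+\alpha$, the S-divergence of Ghosh *et al.* (2017) is
$$\frac1{p_1}\int q^{1+\alpha}-\frac{1+\alpha}{p_1p_2}\int q^{p_2}\hat q^{p_1}+\frac1{p_2}\int\hat q^{1+\alpha}.$$
This family contains (2), the reversed DPD and the S-Hellinger distances. Let $R_0=p_1^{-1}\int q^{1+\alpha}$ be the loss of the zero function.

**Corollary 2.** *Fix $\Sigma$. If a predictor $\hat q(y|X,T)$ has S-divergence risk at most $R_0$ for all $\theta$, then its risk at every $\theta$ is at least*
$$\Big(1-C_{p_1/p_2}\exp\{-d\,\mathcal E_{p_1/p_2}(n/p_2)\}\Big)R_0.$$

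*Proof.* A linear change of variables reduces to $\Sigma=I_d$. The loss equals $p_2^{-1}D_{p_1/p_2}(q^{p_2},\hat q^{p_2})$, and $q^{p_2}$ is a fixed multiple of the $N_d(\theta,I_d/p_2)$ density. By convexity, averaging $\hat q^{p_1}$ over $T$ does not increase the risk. Apply Theorem 1 to the averaged predictor. ∎

When $\Sigma$ is known and $\alpha>0$, the hypothesis holds for every minimax predictive density, because very diffuse densities have maximum risk at most $R_0+o(1)$. When $\Sigma$ is unknown, it holds for every predictor dominating a benchmark whose risk is at most $R_0$.

## 7. Appendix

**Proof of Lemma 3.** Set $\rho(0)=\infty$. The sum in (8) is upper semicontinuous on the compact set $[0,1]^{\mathbb N}$, and it vanishes at $z\equiv1$. So a maximizer exists and has all $z_j>0$.

Since $-z_j\rho'(z_j)=\alpha e_jt_j$, the derivative of the sum with respect to $\log z_j$ is
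$$\alpha k^j\Big(e_jt_j-\sum_{i\ge1}k^iu_{j+i}\Big).$$
This is negative at $z_j=1$. Hence a maximizer has all $z_j<1$, the maximum is positive, and the first equation in (9) holds. That equation gives $e_jt_j=ku_{j+1}+ke_{j+1}t_{j+1}$. Substituting
$$e_jt_j=1-b_{j+1}t_j,\qquad ke_{j+1}t_{j+1}=1-b_{j+1}t_{j+1}$$
gives the second equation. Monotonicity in $n$ is clear from (8).

Let $n\ge1$. Then
$$k\le t_{j+1}-t_j\le2k,\qquad b_j\le1/t_j\le(1+\alpha)b_j,\qquad ku_{j+1}\le e_jt_j\le\alpha u_{j+1}.$$
These give the stated orders of magnitude. In particular $1-z_j=O(1/n)$, so $u_j=1/n+O((j+1)/n^2)$. Since
$$e_jt_j=\frac{(1+\alpha)(1-z_j)}{1+\alpha(1-z_j)},$$
equation (9) yields $1-z_j=k/n+O((j+1)/n^2)$. As $\rho(1)=\rho'(1)=0$ and $\rho''(1)=\alpha(1+\alpha)$, the sum in (8) equals
$$\frac1{n^2}\sum_{j\ge0}k^j\Big(\alpha kj-\frac{\alpha(1+\alpha)k^2}2\Big)+O(n^{-3})=\frac{\alpha^3}{2n^2}+O(n^{-3}).\qquad∎$$

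**Proof of Proposition 1.** In this proof, constants may also depend on $d$ and $n$. Let $\pi=1$ if $d\le2$, and $\pi=\pi_\tau\le|\theta|^{2-d}$ otherwise. Put
$$\chi_j(\theta)=\big(1-\log^+|\theta|/\log j\big)_+,\qquad\pi^{(j)}=\chi_j^2\pi.$$

Bayes predictive densities are uniformly bounded. By homogeneity, the integrand in (2) is at most $C(\sqrt q-\sqrt{\hat q})^2$ for bounded arguments. The squared Hellinger distance between $\hat q_{\pi^{(j)}}$ and $\hat q_\pi$ is at most that between the two posteriors, which is
$$2\Big(1-\frac{E[\chi_j|x]}{E[\chi_j^2|x]^{1/2}}\Big)\le\frac{2\operatorname{Var}(\chi_j|x)}{E[\chi_j^2|x]}.$$
The marginal of $X$ under $\pi^{(j)}$ is $E[\chi_j^2|x]$ times its marginal under $\pi$. So the excess Bayes risk of $\hat q_\pi$ under $\pi^{(j)}$ is at most
$$C\int E_\theta\big(\chi_j(X)-\chi_j(\theta)\big)^2\pi(\theta)\,d\theta.$$
The expectation is at most $C(1+|\theta|)^{-2}(\log j)^{-2}$. For $|\theta|>2j$ it is also at most $\Pr(|X-\theta|\ge|\theta|/2)$. Hence the excess Bayes risk tends to $0$.

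Suppose that $\hat q$ dominates $\hat q_\pi$. By strict convexity, the predictor $((\hat q^\alpha+\hat q_\pi^\alpha)/2)^{1/\alpha}$ has strictly smaller risk than $\hat q_\pi$ at every $\theta$. Since $\pi^{(j)}=\pi$ on the unit ball, the excess Bayes risk is then bounded away from $0$. This is a contradiction. ∎

**Proof of Theorem 2, part 2.** Fix an integer $J$ and $\eta\in(0,1)$. Below, $C'$ may depend on $\alpha$, $J$ and $\eta$.

Let $L\ge1$ bound all the numbers $((1+e_j)/(1-kb_{j+2}))^2$. It can be chosen to depend only on $\alpha$. Set $r_J=k/3$ and $r_j=r_{j+1}/(4L)$, and define
$$\Omega_j=\big\{x:\ \big||x|^2/d-t_j\big|\le r_j\big\},\qquad\tilde f_j=f_j\,1_{\Omega_j}(x),\qquad0\le j\le J.$$
The shells are disjoint by (9). Write $\tilde A_j$ and $\tilde B_j$ for the functionals of $\tilde f_j$. We claim that
$$\tilde B_j(\theta)\le\tilde A_{j+1}(\theta)+C'\frac nd\,B_j(\theta)\qquad\text{for all }\theta\text{ and }j<J.\tag{18}$$

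Completing squares gives
$$Q_{\tilde f_j}(w)=Q_{f_j}(w)\Pr(\xi\in\Omega_j),\qquad P_{\tilde f_{j+1}}(w)=P_{f_{j+1}}(w)\Pr(\xi'\in\Omega_{j+1}),$$
where
$$\xi\sim N_d\Big(\frac w{1+e_j},\frac{I_d}{1+e_j}\Big),\qquad\xi'\sim N_d\Big(\frac w{1-kb_{j+2}},\frac{sI_d}{1-kb_{j+2}}\Big).$$
The means $M=E|\xi|^2/d$ and $M'=E|\xi'|^2/d$ are affine in $|w|^2$. When $|w|^2/d$ equals the common value in (13), they equal $t_j$ and $t_{j+1}$. Comparing slopes gives $|M'-t_{j+1}|\le L|M-t_j|$. The variances of $|\xi|^2/d$ and $|\xi'|^2/d$ are at most $4M/d$ and $4M'/d$.

We apply Chebyshev's inequality in two cases.

- If $|M-t_j|\ge2r_j$, then $\Pr(\xi\in\Omega_j)\le16M/(d|M-t_j|^2)\le C'n/d$.
- Otherwise $|M'-t_{j+1}|\le r_{j+1}/2$, and $\Pr(\xi'\notin\Omega_{j+1})\le C'n/d$.

In both cases $\Pr(\xi\in\Omega_j)\le\Pr(\xi'\in\Omega_{j+1})+C'n/d$. Since $Q_{f_j}=P_{f_{j+1}}$, this proves (18).

Similarly, Chebyshev's inequality gives
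$$\tilde A_0(0)=a_0\Pr(\sqrt{t_0}Z\in\Omega_0)\ge a_0(1-C'n^2/d).\tag{19}$$

Define positive weights backwards by
$$\alpha\nu_J^{1+\alpha}=\tfrac\eta3\,\varepsilon_J^{1+\alpha},\qquad\alpha\nu_j^{1+\alpha}=(1+\alpha)\nu_{j+1}^\alpha,$$
and let $f^\circ=\sum_{j\le J}\nu_j\tilde f_j$. The supports are disjoint, so
$$G_{f^\circ}=\sum_{j\le J}\big\{(1+\alpha)\nu_j^\alpha\tilde A_j-\alpha\nu_j^{1+\alpha}\tilde B_j\big\}.$$
By (18), the sum telescopes to give
$$G_{f^\circ}\ge(1+\alpha)\nu_0^\alpha\tilde A_0-(\eta/3+C'n/d)\beta.$$

Let $f^\alpha=(1-\eta)(f^\circ)^\alpha+\eta(f^*)^\alpha$. By concavity and (14), for large $d$,
$$G_f\ge(1-\eta)(1+\alpha)\nu_0^\alpha\tilde A_0+\eta\beta/3,\qquad B_f\le C'\beta.$$
Since $d/n\to\infty$, Lemma 5 applies, and $a_0\to\infty$ by (11). With (19) and (5), we obtain
$$\liminf\ e^{d\mathcal E_\alpha(n)}\mathcal S_\alpha(d,n)\ge(1-\eta)(1+\alpha)\nu_0^\alpha.$$
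The recursion reads $k\nu_j=(k\nu_{j+1})^k$. Hence $k\nu_0=(k\nu_J)^{k^J}\to1$ as $J\to\infty$. Letting $J\to\infty$ and then $\eta\to0$ gives the lower limit $(1+\alpha)k^{-\alpha}=C_\alpha$. Theorem 1 gives the matching upper bound. ∎

**Proof of Lemma 6.**

*Step 1: radial estimates.* Drop the index $v$, and use primes on functions for derivatives in $r$. Let $\zeta$ have density proportional to $\zeta^{d'/2-1}e^{-\zeta r/2}$ on $(0,1/v)$. Then
$$h=E\zeta,\qquad h'=-\tfrac12\operatorname{Var}\zeta,\qquad h(0)=\frac{d'}{dv}.$$
Put $\psi=rh$. Integration by parts gives
$$d'-\psi=2v^{-d'/2}e^{-r/(2v)}/m_v>0.\tag{20}$$
Thus $h\le d'\min(1/(dv),1/r)$. Differentiating the logarithm of (20) gives
$$2\psi'=(d'-\psi)(1/v-h)\ge0.\tag{21}$$
Since $1/v-h\ge2h/d'$ and $\psi'=h+rh'$, it follows that $-h'\le h^2/d'$.

Next,
$$V=dh+2rh'=d'h+2\psi'=\psi h+(d'-\psi)/v.$$
Hence
$$|\nabla F|^2=\psi h\le d'h\le V\le dh\le d'/v,\qquad V'=\psi h'-\psi'(1/v-h)\le0.$$
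Differentiating $V=dh-r\operatorname{Var}\zeta$ and using $E(\zeta-h)^3\ge-h\operatorname{Var}\zeta$, we also get
$$-V'=\tfrac{d+2}2\operatorname{Var}\zeta-\tfrac r2E(\zeta-h)^3\le d\operatorname{Var}\zeta\le6h^2.$$
So both choices in the lemma satisfy
$$U\le V\le\Gamma U,\qquad0\le-(\log U)'\le\lambda\min\Big(\frac1{dv},\frac1r\Big).\tag{22}$$
In particular, for $v\ge N$ the function $\log U_v(|z|^2)$ is $\gamma$-Lipschitz in $|z|$, with $\gamma=12/\sqrt{dN}$. The Hessian of $F_v$ has eigenvalues $h$ and $h+2rh'=2\psi'-h$, both in $[-h,h]$. So $\nabla F_v$ is bounded and $(1/v)$-Lipschitz.

*Step 2: path representations.* Let $\mathbb B$ be a standard Brownian motion independent of $Z'$. Define
$$d\xi_t=k\nabla F_{N+t}(\xi_t)\,dt+\sqrt s\,d\mathbb B_t,\qquad\xi_0=w,$$
$$d\xi'_t=-\nabla F_{N+1-t}(\xi'_t)\,dt+\sqrt s\,d\mathbb B_t,\qquad\xi'_0=w+Z'.$$
The heat equation gives $\partial_vF=\frac12(V-|\nabla F|^2)$. Apply Itô's formula to $\alpha F_{N+t}(w+\sqrt s\,\mathbb B_t)$ and to $-(1+\alpha)F_{N+1-t}(x+\sqrt s\,\mathbb B_t)$. Then remove the martingale terms by Girsanov's theorem, which applies because $\nabla F$ is bounded. For every $N>0$, this gives
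$$P_f(w)=E\exp\Big\{\frac\alpha2\int_0^1\big[V+s(V-|\nabla F|^2)\big]_{N+t}(|\xi_t|^2)\,dt\Big\},\tag{23}$$
$$Q_f(w)=Ee^\Phi,\qquad\Phi=\frac\alpha2\int_0^1V_{N+t}(|\xi'_{1-t}|^2)\,dt.\tag{24}$$

*Step 3: comparison.* Let $\varrho_t=|w|^2+(1+k)td$. The drifts of $|\xi_t|^2$ and $|\xi'_t|^2$ are $sd+2k\psi$ and $sd-2\psi$. Since $\psi\le d$,
$$E|\xi_t|^2\le\varrho_t,\qquad E|\xi'_{1-t}|^2\ge\varrho_t-kd.$$

Take $N\ge48$, so that $\gamma\le1$. By Gronwall's inequality, $\xi_t$ and $\xi'_t$ are $4$-Lipschitz functions of $(Z',\mathbb B)$ in the Cameron–Martin norm. Gaussian concentration therefore gives
$$E\exp\Big(\gamma\,\big||\xi_t|-(E|\xi_t|^2)^{1/2}\big|\Big)\le e^{C\gamma},$$
and likewise for $\xi'_t$, with an absolute constant $C$. Combining this with (22),
$$EV_{N+t}(|\xi_t|^2)\ge e^{-C\gamma}U_{N+t}(\varrho_t),\qquad EV_{N+t}(|\xi'_{1-t}|^2)\le\Gamma e^{C\gamma+\lambda k/N}U_{N+t}(\varrho_t).\tag{25}$$
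The bound on $P_f$ follows from (23), (25), $V\ge|\nabla F|^2$ and Jensen's inequality.

For $Q_f$ we use the following consequence of the Gaussian logarithmic Sobolev inequality (Aida *et al.*, 1994; Bobkov and Götze, 1999). If $\sqrt\Phi$ is $\ell$-Lipschitz and $2\ell^2<1$, then
$$\log Ee^\Phi\le\frac{E\Phi}{1-2\ell^2}.$$
Indeed, for $g(t)=\log Ee^{t\Phi}$ the logarithmic Sobolev inequality gives $(g/t)'\le2\ell^2g'$, which we integrate over $(0,1)$.

Here $\log\Phi$ is $4\gamma$-Lipschitz and $\Phi\le\alpha d/(2N)$. So we may take $\ell^2=288\alpha/N^2$. The bound on $Q_f$ now follows from (24) and (25). ∎

**Proof of Theorem 3, part 2.** Let $f$ be given by (16) with $N=n$. Constants may depend on $\eta$, and all error terms are uniform in $n\le(1-\eta)\kappa_\alpha\sqrt d$. Write $F_v$ as a function of $r$. Then
$$F_v(r)=c_*+\tfrac{d'}2\log r-\log\Pr(\chi^2_{d'}\le r/v)\ \ge\ c_*+\tfrac{d'}2\log r,\tag{26}$$
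where $c_*$ does not depend on $v$ or $r$.

Let $v\le n+1$ and $\bar u\ge(1-4\eta/5)\kappa_\alpha\sqrt d$. At $r=d'\bar u$, the log-probability in (26) and the quantity (20) are both $O(e^{-cd})$, by chi-square tail bounds. The function $F_v$ is concave in $r$, since $h'\le0$. Its tangent at $d'\bar u$ gives, for all $r\ge0$,
$$F_v(r)\le c_*+\tfrac{d'}2\big(\log(d'\bar u)-1\big)+\frac r{2\bar u}+o(1).\tag{27}$$

Call $w$ *central* if $u=|w|^2/d'$ lies between $(1-3\eta/4)\kappa_\alpha\sqrt d$ and $(1-\eta/4)\kappa_\alpha\sqrt d$. For central $w$, apply (26) to $F_n$, apply (27) to $F_{n+1}$ with $\bar u=u+1+k$, and use (4):
$$\begin{aligned}\log P_f(w)&\le\frac{d'}2\Big[\alpha\log\frac{u+1+k}u-\frac\alpha{u+1}+\log\frac{u+1+k}{u+1}\Big]+o(1)\\&=\frac{d'}2\Big[\frac\alpha u-\frac{\alpha(1+k)}{2u^2}\Big]+o(1).\end{aligned}$$

Next let $|x|^2=d't$ with $|t-u-1|\le d^{-1/8}$. Apply (26) to $F_{n+1}$, and apply (27) to $F_n$ with $\bar u=t-1-k$:
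$$\begin{aligned}\log\|f\|_x^{1+\alpha}&\ge\frac{d'}2\Big[(1+\alpha)\log\frac t{t-1-k}-\frac\alpha{t-k}-\log\frac{t-k}{t-1-k}\Big]-o(1)\\&=\frac{d'}2\Big[\frac\alpha t+\frac{\alpha(1+k)}{2t^2}\Big]-o(1)\\&=\frac{d'}2\Big[\frac\alpha u-\frac{\alpha(1-k)}{2u^2}\Big]-o(1).\end{aligned}$$
The point $x=w+Z'$ satisfies the condition on $t$ with probability tending to one. Hence, uniformly over central $w$,
$$\log\frac{Q_f(w)}{P_f(w)}\ge\frac{\alpha kd'}{2u^2}-o(1)\ge\frac{\log(1/k)}{(1-\eta/4)^2}-o(1).$$
So for large $d$ we have $(1+\alpha)P_f-\alpha Q_f<0$ at every central $w$.

Choose $\theta$ with
$$E_\theta|W|^2=|\theta|^2+dn=d'(1-\eta/2)\kappa_\alpha\sqrt d.$$
By Gaussian concentration, $W$ fails to be central with probability at most $2\exp(-cd^{3/2}/n)$. By (23), $P_f\le e^{\alpha d/n}$ everywhere. Therefore
$$G_f(\theta)\le2(1+\alpha)\exp\{(\alpha-c\sqrt d)\,d/n\}<1$$
for large $d$, and $\hat q_{\pi_0}$ is not minimax. ∎

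**Proof of Corollary 1.** By Lemma 3, $\mathcal E_\alpha(n)\asymp n^{-2}$ for $n\ge1$. So the first equivalence follows from Theorems 1 and 2.

*Suppose that $n/\sqrt d\to\infty$.* The harmonic prior is eventually minimax by Theorem 3. Take the second choice in Lemma 6, with $N=n$. Then $\omega(1+d/n)\to0$. Using (17), the inequality $Ie^I\le(1+I)(e^I-1)$, and Jensen's inequality, we get
$$G_f(0)-1\ge(1-o(1))\big(e^{E_0I(W)}-1\big).$$

At $r=d'v$, equation (21) and $\psi'\le h$ give $d'(1-vh)^2\le2$. With (22), this yields
$$h_v(r)\ge\frac1v\Big(1-\sqrt{2/d'}\Big)\Big(1-\frac{|r-d'v|}{dv}\Big).$$
Also, for $0\le t\le1$,
$$E_0\big||W|^2+(1+k)td-d'(n+t)\big|\le C(n\sqrt d+d).$$
It follows that $E_0I(W)\ge(1-C/\sqrt d)\log K$. Since $\log K\le\alpha d/(2n)$,
$$\frac{G_f(0)-1}{K-1}\ge(1-o(1))\Big(1-\frac{C(1+\log K)}{\sqrt d}\Big)\to1.$$

*Conversely, suppose that $n\le M\sqrt d$ and $\mathcal S_\alpha(d,n)\to1$ along a subsequence.* By translation and (5), there are minimax $f$ with $G_f(0)/K\to1$. Put $\chi(x)=K^{-s}\|f\|_x$. The first inequality in (6) gives
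$$\frac{\bar G_f(b)}K\le\int\big[(1+\alpha)a\chi^\alpha-\alpha\chi^{1+\alpha}\big]\phi_{1/b}\,dx,\qquad a=\Big(\frac{1-b_0}{1-b}\Big)^{kd/2}.\tag{28}$$
The bracket never exceeds $1$. For $b=b_0$ we have $a=1$, and the bracket is close to $1$ only when $\chi$ is close to $1$. So $\chi\to1$ in probability under $\phi_{1/b_0}$.

Now take $b=b_0(1-L/\sqrt d)$ with $L$ fixed. Then $a\le(1+L/(Md))^{-kd/2}$, which is eventually below $k/2$ if $L$ is large. The laws $\phi_{1/b}$ are contiguous to $\phi_{1/b_0}$, because their $\chi^2$-divergence stays bounded. So $\chi\to1$ in probability under $\phi_{1/b}$ as well. The right side of (28) then has upper limit at most $-\alpha/2$. This contradicts $G_f\ge1$. ∎
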